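# Certifying Random Noise Defense against Direction-Blind Query-Based Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) adds Gaussian noise of size $\nu$ to every query. Its existing analysis bounds the cost of particular attacks from above, so it does not show that any model is protected. We prove guarantees for every model against every adaptive *blind* attack, meaning an attack with no preferred direction in its $d$-dimensional search space.

Let $p_0$ be the success probability available without queries. With $\ell_2$ budget $R$ and $Q$ queries of per-coordinate size $\mu$, a blind attack succeeds with probability at most

$$\Phi\Big(\Phi^{-1}(p_0)+\frac R\nu\sqrt{\frac kd}\Big)+o(1),\qquad k=\frac{Q\mu^2}{\mu^2+\nu^2},$$

whatever the model returns. This holds when the added term is bounded and $\nu\le R\ll\nu\sqrt{d/\log d}$. For attacks that use inner products between their probes, we also need $Q\ll\nu d/R$. Linear models attain the bound.

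For models with finitely many answers and rotation-invariant attacks, we prove an explicit bound for all $Q$. If the queries stay within the budget, a constant gain over $p_0$ takes $\Omega((\nu/\mu)^4)$ queries, where $\mu=R/\sqrt d$.

## 1 Introduction

A deployed classifier is often attacked through its query interface. Qin, Fan, Zha and Wu [23] studied a very cheap countermeasure, RND, which evaluates the model once on a noisy copy of each query. They argued that its strength is governed by the ratio of the defender's noise $\nu$ to the attacker's probe size $\mu$. They also argued that averaging repeated queries (EOT [4]) is of limited use.

Their experiments support both claims. Their theorems, however, give upper bounds on the convergence error of specific zero-order attacks and on the probability that a search step is misled. A large upper bound does not exclude a fast attack. The defender needs a statement in the other direction, valid for the deployed model and for attacks not yet designed.

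Randomized smoothing [9] gives such a statement against an attacker who knows everything. It reaches only a radius of a few multiples of $\nu$, far below the budgets at which RND is used, and it cannot be improved for that attacker. A stronger guarantee must therefore assume that the attacker lacks some knowledge. We assume only that the attacker has no preferred direction in its search space, as is the case for attacks built on isotropic random probes. We assume nothing about the model beyond measurability.

Our contributions are as follows.

- **A certificate for arbitrary feedback (Theorem 1).** Against blind attacks, in the high-dimensional regime specified there, the smoothing certificate holds with $R$ replaced by $R\sqrt{k/d}$. The effective query number $k$ accounts for probe size and repetition. The attacker may also know a small subspace of transfer directions.
- **An explicit certificate for decision-based attacks (Theorem 2).** For finitely many answers and rotation-invariant attacks, we obtain a non-asymptotic bound for every query budget.
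- **Tightness (Theorem 3).** One gradient-estimation step on a linear model attains Theorem 1. In that regime, no model is easier to attack than a linear model with the same $p_0$.

## 2 Related Work

**Black-Box Defense.** Byun et al. [8] also proposed small input noise. Feature noise [21], output noise [1] and score post-processing [13] have been analyzed against specified estimators or search procedures. Lucas et al. [18] showed that an attacker can profit from randomness by resubmitting an input.

**Certificates and Query Lower Bounds.** The form of our bound comes from Cohen et al. [9] and Salman et al. [24]. The factor $\sqrt{d/k}$ appears in Fawzi et al. [12], for a random $k$-dimensional subspace and a decision boundary of small curvature. Głuch and Urbanke [14] introduced the query complexity of adversarial attacks. They derived lower bounds from the entropy of decision boundaries, including randomly rotated spherical caps. We know of no earlier query-dependent certificate for RND that covers arbitrary models and adaptive attacks.

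**Gaussian Projections.** For a non-adaptive design, our main estimate is close to Gordon's inequality [15] and to the Wasserstein bound for projection pursuit of Montanari and Zhou [20]. For exact matrix–vector queries, rotation invariance removes adaptivity [25]. With noise, the attacker can return to promising directions, so its set of options depends on the Gaussian matrix itself. We handle this dependence by combining a martingale identity with Bargmann's space [6] and a form of the Diaconis–Freedman effect [11]. Theorem 2 combines Fisher information bounds for quantized samples [7] with the log-Sobolev approach to mutual information [3].

## 3 Preliminaries

### 3.1 Random Noise Defense

Place the benign example at the origin of $\mathbb R^D$. The model $\mathcal M$ is any measurable map from $\mathbb R^D$ to a standard Borel space. A query $y$ returns $\mathcal M(y+\nu v)$, with fresh $v\sim\mathcal N(0,I)$. Let $\mathcal B$ be any measurable set of inputs on which the attacker wins, and put

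$$p(y)=\Pr(y+\nu v\in\mathcal B).$$

We write $\gamma$ for the standard Gaussian measure, $\Phi$ for the normal distribution function, and

$$\Lambda(q,\Delta)=\Phi(\Phi^{-1}(q)+\Delta).$$

The function $\Lambda$ is continuous on $[0,1]\times[0,\infty)$, nondecreasing in both arguments, and 1-Lipschitz in $\Delta$.

**Lemma 1 ([9, 24]).** *Let $F$ be measurable with values in $[0,1]$, and let $q(y)=\mathbb EF(y+\sigma v)$. Then $q(y+h)\le\Lambda(q(y),\|h\|/\sigma)$. In particular, $q$ is $1/\sigma$-Lipschitz.*

### 3.2 Blind Attacks

Fix a search space $E\cong\mathbb R^d$ in $\mathbb R^D$. Fix also a subspace $E_0\subseteq E^\perp$ of dimension $m$ that the attacker knows, such as the span of some surrogate gradients. The basic case is $d=D$ and $m=0$.

**Definition 1.** *A blind attack is a randomized adaptive algorithm that acts through a hidden random $d\times N$ matrix $U$. At step $t\le Q$ it chooses $a_t\in E^\perp$ and $x_t\in\mathbb R^N$, and receives the answer to the query $a_t+Ux_t$. It finally chooses $a\in E_0$ and $\hat x\in\mathbb R^N$ with $\|a\|^2+\|\hat x\|^2\le R^2$. Its success probability is*

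$$p_{\rm adv}=\mathbb E\,p(a+U\hat x).$$

*The attack is of **rotation type** if $N=d$ and $U$ is uniform on $SO(d)$. It is of **Gaussian type** if $N$ is arbitrary and the entries of $U$ are independent $\mathcal N(0,1/d)$.*

The algorithm has unlimited computation and may depend on $\mathcal M$ and $\mathcal B$.

The rotation type covers every attack that draws isotropic probes in $E$ and handles them through linear combinations, inner products and Euclidean projections. Rotating all the probes of such an attack leaves its law unchanged. Examples are $\ell_2$ NES [16], the projected zero-order attacks of [23] with or without EOT, and Gaussian random search.

The Gaussian type covers attacks that combine Gaussian probes $u_i=\sqrt d\,Ue_i$ with coefficients computed from the answers. Their budget is imposed on the coefficient vector.

### 3.3 Baseline and Effective Queries

With $\omega$ uniform on the unit sphere of $E$, let

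$$p_0=\sup\big\{\mathbb E\,p(a+r\omega):\ a\in E_0,\ r\ge0,\ \|a\|^2+r^2\le R^2\big\}.$$

This is the best success probability of a rotation-type attack with no queries. Since $p$ is Lipschitz, the defender can estimate it by sampling over a grid of $(a,r)$.

**Definition 2.** *Let $X=[x_1,\dots,x_Q]$ have singular values $\sigma_i(X)$. The attack makes at most $k$ **effective queries** if, almost surely,*

$$\sum_i\frac{\sigma_i(X)^2}{\sigma_i(X)^2+\nu^2d}\le k.$$

One may always take $k=Q$. If $\|x_t\|\le\mu\sqrt d$ for all $t$, Jensen's inequality allows

$$k=\frac{Q\mu^2}{\mu^2+\nu^2}.\tag{1}$$

## 4 Query-Dependent Certificates for RND

### 4.1 Theoretical Analysis under Arbitrary Feedback

**Theorem 1.** *For all $\Delta_{\max},\delta>0$ there is $\kappa>0$ with the following property. Consider any model, any set $\mathcal B$, and any blind attack with at most $k$ effective queries. Suppose that*

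$$R\ge\nu,\qquad \Delta:=\frac R\nu\sqrt{\frac kd}\le\Delta_{\max},\qquad (m+1)R^2\log(3d)\le\kappa\nu^2d.\tag{2}$$

*For an attack of rotation type, suppose also that*

$$(Q+1)R\le\kappa\nu d.\tag{3}$$

*Then*

$$p_{\rm adv}\le\Phi\big(\Phi^{-1}(p_0)+\Delta\big)+\delta.$$

**Remark 1.** Lemma 1 has $R/\nu$ in place of $\Delta$. Within the regime of the theorem, **limiting the queries multiplies the certified radius by $\sqrt{d/k}$.** This remains true if the model returns the entire noisy input.

**The ratio $\nu/\mu$.** Suppose the queries stay within the budget, so that (1) holds with $\mu=R/\sqrt d$. Then $\Delta\le\sqrt Q\,\mu^2/\nu^2$. For fixed $0<p_0<p_{\rm adv}<1$, Theorem 1 gives

$$Q\ge(1-o(1))\big(\Phi^{-1}(p_{\rm adv})-\Phi^{-1}(p_0)\big)^2\Big(\frac\nu\mu\Big)^4.\tag{4}$$

For bounded $m$, this holds for the Gaussian type when $1\le R/\nu\ll\sqrt{d/\log d}$. It holds for the rotation type when also $R/\nu\gg d^{1/3}$.

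**The effect of EOT.** Suppose an attack visits $n_{\rm it}$ iterates and uses $n_{\rm pr}$ probes of norm $\mu\sqrt d$ around them, each repeated $M$ times. Then $X=X'+X''$, where $\operatorname{rank}X'\le n_{\rm it}$, $\operatorname{rank}X''\le n_{\rm pr}$ and $\|X''\|_F^2\le n_{\rm pr}M\mu^2d$. Since $\sigma_{i+n_{\rm it}}(X)\le\sigma_i(X'')$, we may take

$$k=n_{\rm it}+n_{\rm pr}\frac{M\mu^2}{M\mu^2+\nu^2}.$$

**However often a probe is repeated, it counts as at most one effective query.**

### 4.2 Theoretical Analysis of Decision-based Attacks

Let $\mathrm{kl}(q\|q')$ be the relative entropy between Bernoulli laws, in nats.

**Theorem 2.** *Let $d\ge3$ and let $\mathcal M$ take at most $K$ values. Put $J=2/\pi$ if $K=2$, and $J=2\log K$ otherwise. For all $Q$, $R$ and $m$, every rotation-type attack with $p_{\rm adv}\ge p_0$ satisfies*

$$\mathrm{kl}(p_{\rm adv}\|p_0)\le\frac{JR^2}{\nu^4(d-2)^2}\,\mathbb E\sum_{t=1}^Q\|x_t\|^2.$$

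*In particular, if $\|x_t\|\le R=\mu\sqrt d$ for all $t$, then*

$$Q\ge\frac{\mathrm{kl}(p_{\rm adv}\|p_0)}{J}\Big(1-\frac2d\Big)^2\Big(\frac\nu\mu\Big)^4.\tag{5}$$

**Remark 2.** As an illustration, take binary answers, $d=3\cdot299^2$, $R=5$ and $\nu=0.05$, and suppose that $p_0\le10^{-3}$. By (5), reaching success probability $1/2$ with queries inside the budget takes more than 3,100 queries. From the same error rate, Lemma 1 certifies a radius of only about $0.15$.

### 4.3 Tightness for Linear Models

**Theorem 3.** *Let $d=D$ and $m=0$. Let $\mathcal B=\{y:\langle w,y\rangle>\nu z\}$, where $\|w\|=1$ and $z$ is fixed, and let $k$ be given by (1). Suppose that $d\to\infty$, $R/(\nu\sqrt d)\to0$ and $\frac R\nu\sqrt{k/d}\to\Delta\in(0,\infty)$. For the rotation type, suppose also that $R/\nu\to\infty$.*

*Then $p_0\to\Phi(-z)$, and a non-adaptive attack of the given type with $\|x_t\|=\mu\sqrt d$ achieves*

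$$\liminf p_{\rm adv}\ge\begin{cases}\Phi(-z+\Delta)&\text{if }\mathcal M(y)=\langle w,y\rangle,\\ \Phi(-z+\sqrt{2/\pi}\,\Delta)&\text{if }\mathcal M(y)=\operatorname{sign}\langle w,y\rangle.\end{cases}$$

The extra condition for the rotation type is automatic when (3) holds with $\kappa\to0$, because then $R^2k/(\nu^2d)\le\kappa R/\nu$. Hence **Theorem 1 and (4) are asymptotically exact, including the constants.** In the same limit, (5) with $K=2$ is tight up to a factor that tends to $2/p_{\rm adv}$ as $p_0\to0$.

## 5 Conclusion

Against blind attacks, the ratio $\nu/\mu$ identified in [23] controls a guarantee that holds for every model. The guarantee has the following limits.

- Attacks that exploit the pixel basis, such as Square and SignHunter, are not blind. Neither are attacks that recompute surrogate gradients along their path.
- Success refers to one fresh evaluation of the output, rather than to repeated submission [18].
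- We do not give a numerical value for $\kappa$, and we do not know whether (3) can be removed for the rotation type.

# Supplementary Materials

Section A discusses societal impacts. Section B proves Theorem 1, Section C proves Theorem 2, and Section D proves Theorem 3. In the proofs we rescale so that $\nu=1$, and we write $\varepsilon=R/\sqrt d$.

## A Societal Impacts

These bounds relate a noise level to a rate limit using only a model's error rate under random perturbations. They should not be presented as protection against attackers who know useful directions inside $E$.

## B Proof of Section 4.1

We first collect four standard facts.

**Lemma 2.**

*(a) [17] If $P$ is a complex polynomial of degree at most $j$ in Gaussian variables, then $\mathbb E|P|^4\le9^j(\mathbb E|P|^2)^2$. Hence, for any event $B$,*

$$\mathbb E[|P|^2;B]\le3^j\sqrt{\Pr(B)}\,\mathbb E|P|^2.$$

*In particular, $\mathbb E|P|^2\le2\mathbb E[|P|^2;B^c]$ whenever $\Pr(B)\le9^{-j}/4$.*

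*(b) [26] Every probability measure $\pi$ on $\mathbb R^d$ satisfies $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$.*

*(c) [10] A standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ has expected operator norm at most $\sqrt{n_1}+\sqrt{n_2}$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt{n_2}+u$ of $\sqrt{n_1}$.*

*(d) [19] Matrices of equal size satisfy $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.*

### B.1 An Inequality for Adaptive Gaussian Projections

**Definition 3.** *A predictable system consists of a filtration $(\mathcal G_t)$, a matrix $\Xi=[\xi_1,\dots,\xi_n]$ and a real $n\times N$ matrix $A$. Each $\xi_t\in\mathbb R^d$ is $\mathcal G_t$-measurable, standard Gaussian, and independent of $\mathcal G_{t-1}$. Row $t$ of $A$ is $\mathcal G_{t-1}$-measurable.*

For a measurable $F:\mathbb R^d\to[0,1]$ and a real $x$ with $\|Ax\|<1$, define

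$$H(x)=\mathbb E_{Z\sim\gamma}F\big(\Xi Ax+\sqrt{1-\|Ax\|^2}\,Z\big).$$

**Proposition 1.** *For all $b,\delta>0$ there is $\rho\in(0,1)$, independent of $d$, $n$, $N$ and $F$, such that every predictable system with $\|A\|_F^2\le b$ and $\|A\|_{\rm op}\le\rho$ almost surely satisfies*

$$\mathbb E\sup_{\|x\|\le1}H(x)\le\Lambda(\gamma(F),\sqrt b)+\delta.$$

We will show that $H$ is close to a Gaussian smoothing in the variable $x$, at scale about $1/\sqrt b$. Lemma 1 then applies at that scale.

Define polynomials $\mathrm{He}_\alpha(y;s)$, for $y\in\mathbb C^d$ and $s\in\mathbb C$, by

$$e^{u\cdot y-s\|u\|^2/2}=\sum_\alpha\frac{u^\alpha}{\alpha!}\mathrm{He}_\alpha(y;s),\qquad u\in\mathbb R^d.$$

Expand $F=\sum_\alpha f_\alpha\mathrm{He}_\alpha(\cdot\,;1)$ in $L^2(\gamma)$, so that $\sum_\alpha\alpha!f_\alpha^2\le1$. For $z\in\mathbb C^N$, set

$$T_j(z)=\sum_{|\alpha|=j}f_\alpha\mathrm{He}_\alpha\big(\Xi Az;\,(Az)^\top(Az)\big).$$

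This is a random homogeneous polynomial of degree $j$ in $z$.

The generating function gives $\mathbb E\,\mathrm{He}_\alpha(y+\sqrt{1-s}\,Z;1)=\mathrm{He}_\alpha(y;s)$ for $s\in[0,1]$. The Gaussian law defining $H(x)$ has bounded density with respect to $\gamma$, so we may integrate the expansion of $F$ term by term:

$$H(x)=\sum_{j\ge0}T_j(x)\qquad(x\in\mathbb R^N,\ \|Ax\|<1).\tag{6}$$

The next lemma is the only step in the proof of Proposition 1 that uses predictability.

**Lemma 3.** *Fix $z_0,\dots,z_L\in\mathbb C^N$, real weights $w_0,\dots,w_L$, and a real positive semidefinite matrix $\Sigma$. Let $\Gamma$ be the Hermitian Gram matrix of $Az_0,\dots,Az_L$. Then*

$$\mathbb E\Big[\Big|\sum_lw_lT_j(z_l)\Big|^2;\ \Gamma\preceq\Sigma\Big]\le\sum_{l,l'}w_lw_{l'}(\Sigma_{ll'})^j.$$

*Proof.* Let $c_t=((Az_l)_t)_{l=0}^L$, so that $\Gamma=\sum_tc_tc_t^*$. From the first $t$ at which $\sum_{s\le t}c_sc_s^*\not\preceq\Sigma$, replace $c_t$ by zero. Then append $L+1$ steps with fresh Gaussian vectors. Their coefficients are the columns of $(\Sigma-\sum_{t\le n}c_tc_t^*)^{1/2}$.

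The resulting coefficients are predictable and bounded, and their total $\sum_tc_tc_t^*$ equals $\Sigma$. On the event $\Gamma\preceq\Sigma$, the first $n$ of them are unchanged. Put

$$\mathcal E_{l,t}(u)=\exp\sum_{s\le t}\Big(c_{s,l}\,u\cdot\xi_s-\tfrac12c_{s,l}^2\|u\|^2\Big).$$

By the Gaussian moment generating function, both $\mathcal E_{l,t}(u)$ and

$$\mathcal E_{l,t}(u)\,\overline{\mathcal E_{l',t}(u')}\,\exp\Big(-u\cdot u'\sum_{s\le t}c_{s,l}\overline{c_{s,l'}}\Big)$$

are martingales. Boundedness of the coefficients lets us differentiate under the expectation. Thus each $Y_{\alpha,l,t}=\partial_u^\alpha\mathcal E_{l,t}(0)$ is a martingale, and at the last time $n'=n+L+1$,

$$\mathbb E\,Y_{\alpha,l,n'}\overline{Y_{\alpha',l',n'}}=\mathbf 1_{\alpha=\alpha'}\,\alpha!\,(\Sigma_{ll'})^{|\alpha|}.$$

The martingale $Y_t=\sum_l\sum_{|\alpha|=j}w_lf_\alpha Y_{\alpha,l,t}$ therefore satisfies

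$$\mathbb E|Y_n|^2\le\mathbb E|Y_{n'}|^2=\Big(\sum_{|\alpha|=j}\alpha!f_\alpha^2\Big)\sum_{l,l'}w_lw_{l'}(\Sigma_{ll'})^j.$$

The first factor is at most 1, and the second is nonnegative by the Schur product theorem. Finally, $Y_n=\sum_lw_lT_j(z_l)$ on the event $\Gamma\preceq\Sigma$. $\square$

*Proof of Proposition 1.* Fix $\beta>b$ and put $\theta=\sqrt{(1+b/\beta)/2}<1$. Below, $o(1)$ refers to $\rho\to0$, uniformly over systems and over $F$.

Let $g,g',g'',g_1,g_2,\dots$ be independent $\mathcal N(0,I_N/\beta)$ vectors, independent of the system, and let $z=(g'+ig'')/\sqrt2$. Write

$$\mathsf S\varphi(x)=\mathbb E_g\varphi(x+g),\qquad\|\varphi\|_{\mathbb R}^2=\mathbb E_g|\varphi(g)|^2,\qquad\|P\|_{\mathbb C}^2=\mathbb E_z|P(z)|^2.$$

The monomials $z^\alpha$ are orthogonal, with squared norms $\alpha!/\beta^{|\alpha|}$. For $\|x\|\le1$, Cauchy–Schwarz gives

$$|P(x)|^2\le e^\beta\|P\|_{\mathbb C}^2,\qquad|T_j(x)|^2\le\frac{\beta^j}{j!}\|T_j\|_{\mathbb C}^2,\qquad|\mathsf S\varphi(x)|^2\le e^\beta\|\varphi\|_{\mathbb R}^2.\tag{7}$$

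The last bound uses that the density of $x+g$ relative to $g$ has second moment $e^{\beta\|x\|^2}$.

We will apply Lemma 2(a) with the system held fixed, and Lemma 3 with the auxiliary Gaussian vectors held fixed.

**Step 1: high degrees are negligible.** Let $\lambda_i\le\rho^2$ be the eigenvalues of $A^\top A$. Then

$$\mathbb E_z\exp\frac{\beta\|Az\|^2}{2\rho^2}=\prod_i\Big(1-\frac{\lambda_i}{2\rho^2}\Big)^{-1}\le e^{\beta/\rho^2}.$$

Hence, for $j\ge1$,

$$\Pr\nolimits_z\big(\|Az\|^2>2+8j\rho^2/\beta\big)\le e^{-4j}\le9^{-j}/4.$$

Lemma 2(a) and Lemma 3 with $L=0$ give $\mathbb E\|T_j\|_{\mathbb C}^2\le2(2+8j\rho^2/\beta)^j$. By (7) and $j!\ge(j/e)^j$,

$$\mathbb E\sup_{\|x\|\le1}|T_j(x)|^2\le2\Big(\frac{2e\beta}j+8e\rho^2\Big)^j\le2\cdot4^{-j},\tag{8}$$

provided that $j\ge16e\beta$ and $\rho^2\le1/(64e)$.

**Step 2: smoothing almost preserves each fixed degree.** Fix $j$ and $L$. Given $A$, the Gram matrix $\Gamma'$ of $Az,Ag_1,\dots,Ag_L$ has mean $(\|A\|_F^2/\beta)I$. Each entry has variance at most $2\|A^\top A\|_F^2/\beta^2\le2\rho^2/\beta$. Since $b/\beta<\theta^2$, Chebyshev's inequality gives

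$$\Pr(\Gamma'\not\preceq\theta^2I\mid A)=o(1),\quad\text{uniformly in }A.\tag{9}$$

Set $z_0=z$ and $z_l=z+g_l$ for $1\le l\le L$. When $\Gamma'\preceq I$, the Gram matrix of the vectors $Az_l$ is at most

$$\Sigma=\mathbf 1\mathbf 1^\top+\operatorname{diag}(0,1,\dots,1).$$

Take $w_0=-1$ and $w_l=1/L$ for $l\ge1$. The weights sum to zero, so $\sum_{l,l'}w_lw_{l'}(\Sigma_{ll'})^j=(2^j-1)/L$. For small enough $\rho$, Jensen's inequality, Lemma 2(a) and Lemma 3 yield

$$\mathbb E\|\mathsf ST_j-T_j\|_{\mathbb C}^2\le\mathbb E\Big|\frac1L\sum_{l=1}^LT_j(z+g_l)-T_j(z)\Big|^2\le\frac{2^{j+1}}L.$$

Since $L$ is arbitrary, (7) gives

$$\mathbb E\sup_{\|x\|\le1}|\mathsf ST_j(x)-T_j(x)|=o(1).\tag{10}$$

**Step 3: comparison with a bounded function.** Let $\Omega=\{x\in\mathbb R^N:\|Ax\|\le\theta\}$. Let $\Psi$ equal $H$ on $\Omega$ and zero elsewhere, so that $0\le\Psi\le1$.

Lemma 3 gives $\mathbb E\|T_j\mathbf 1_\Omega\|_{\mathbb R}^2\le\theta^{2j}$ for every $j$. For fixed $j$, (9) and Lemma 2(a) then give $\mathbb E\|T_j\mathbf 1_{\Omega^c}\|_{\mathbb R}^2=o(1)$. Fix $j_0\ge16e\beta$ and let $P=\sum_{j\le j_0}T_j$. By (6),

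$$\Psi-P=\sum_{j>j_0}T_j\mathbf 1_\Omega-\sum_{j\le j_0}T_j\mathbf 1_{\Omega^c}.$$

Therefore

$$\mathbb E\|\Psi-P\|_{\mathbb R}\le\frac{\theta^{j_0+1}}{1-\theta}+o(1).\tag{11}$$

**Step 4: conclusion.** On the unit ball,

$$H-\mathsf S\Psi=(H-P)+(P-\mathsf SP)+\mathsf S(P-\Psi).$$

The first term is controlled by (8), the second by (10), and the third by (7) and (11). Letting $\rho\to0$ and then $j_0\to\infty$ shows that

$$\mathrm{err}:=\sup_{\|x\|\le1}|H(x)-\mathsf S\Psi(x)|$$

has expectation $o(1)$.

Since $H(0)=\gamma(F)$, Lemma 1 applied to $\Psi$ with $\sigma=\beta^{-1/2}$ gives

$$\sup_{\|x\|\le1}H(x)\le\Lambda\big(\min\{1,\gamma(F)+\mathrm{err}\},\sqrt\beta\big)+\mathrm{err}.$$

By uniform continuity of $\Lambda(\cdot,\sqrt\beta)$, the right side has expectation at most $\Lambda(\gamma(F),\sqrt\beta)+o(1)$. Taking $\sqrt\beta=\sqrt b+\delta/2$ finishes the proof. $\square$

### B.2 Adaptive Choice of the Radius and the Known Component

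The attacker may choose $a$ and $\|\hat x\|$ after seeing the answers. The next lemma shows that a choice among moderately many options costs $o(1)$. Let

$$\mathcal H=\{(a,r):\ a\in E_0,\ r\ge0,\ \|a\|^2+r^2\le R^2\}.$$

**Lemma 4.** *Fix $b>0$. Consider a sequence of instances with $\varepsilon\to0$ and finite sets $\mathcal I\subset\mathcal H$ with $\varepsilon^2\log|\mathcal I|\to0$. Let $(\Xi,A)$ be predictable systems such that $\|A\|_{\rm op}$ is bounded by a deterministic $o(1)$ and $\Pr(\|A\|_F^2\le b)\to1$.*

*Let $\iota=(a,r)\in\mathcal I$ and $x$ be any random variables with $\|Ax\|=r/\sqrt d$ and $\Pr(\|x\|\le1)\to1$. Then*

$$\mathbb E\,p(a+\Xi Ax)\le\Lambda(p_0,\sqrt b)+o(1).$$

*Proof.* Let $\mathcal G'_t=\mathcal G_t\vee\sigma(\iota)$, and let $\pi_t$ be the law of $\xi_t$ given $\mathcal G'_{t-1}$. With $\mathsf H$ denoting Shannon entropy,

$$\sum_t\mathbb E\,\mathrm{KL}(\pi_t\|\gamma)=\sum_tI(\xi_t;\iota\mid\mathcal G_{t-1})\le\sum_t\big[\mathsf H(\iota\mid\mathcal G_{t-1})-\mathsf H(\iota\mid\mathcal G_t)\big]\le\log|\mathcal I|.$$

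In particular, $\pi_t$ is absolutely continuous. Let $\xi'_t$ be the image of $\xi_t$ under the optimal transport from $\pi_t$ to $\gamma$, selected measurably [27, Corollary 5.22]. Then $(\Xi',A)$ is a predictable system for $(\mathcal G'_t)$. It remains one after conditioning on $\iota$, which is $\mathcal G'_0$-measurable. By Lemma 2(b),

$$\mathbb E\|(\Xi-\Xi')Ax\|\le\varepsilon\,\mathbb E\|\Xi-\Xi'\|_F\le\varepsilon\sqrt{2\log|\mathcal I|}\to0.$$

Since $p$ is 1-Lipschitz, we may replace $\Xi$ by $\Xi'$.

Next, set the rows of $A$ to zero from the first row at which the running sum of squared row norms exceeds $b$. This preserves predictability and the operator norm bound. It changes $A$ with probability $o(1)$.

Condition on $\iota=(a,r)$. Put $\sigma^2=1+r^2/d$ and

$$F(y)=\Pr(a+\sigma y+v^\perp\in\mathcal B),\qquad y\in E,$$

where $v^\perp$ is standard Gaussian on $E^\perp$. Define $H$ from $F$, $\Xi'$ and the truncated $A$. When $A$ is unchanged, $1-\|Ax/\sigma\|^2=\sigma^{-2}$, so

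$$p(a+\Xi'Ax)=H(x/\sigma).$$

Also $\mathbb E\big|\|Z\|-\sqrt d\big|\le\sqrt2$, which gives

$$\gamma(F)=\mathbb E\,p(a+rZ/\sqrt d)\le p_0+\sqrt2\,\varepsilon.$$

Apply Proposition 1 conditionally on $\iota$ and average. The two exceptional events contribute $o(1)$ because $p\le1$. $\square$

### B.3 The Two Types of Attack

*Proof of Theorem 1.* By a subsequence argument, it suffices to treat a sequence of instances with $\kappa\to0$ and $\varepsilon^2k\to b_0$. We must show that

$$p_{\rm adv}\le\Lambda(p_0,\sqrt b)+o(1)\qquad\text{for every fixed }b>b_0.$$

By (2), $\varepsilon\to0$ and $d\to\infty$.

Write $\hat x=r\bar x$ with $\|\bar x\|=1$. Let $\mathcal I$ be an $\varepsilon^2$-net of $\mathcal H$ of size at most $(1+2d/R)^{m+1}\le(3d)^{m+1}$. Then $\varepsilon^2\log|\mathcal I|\to0$ by (2).

Rounding $(a,r)$ to $\mathcal I$ changes $p_{\rm adv}$ by at most $\varepsilon^2(1+\mathbb E\|U\bar x\|)$. This is $o(1)$: for the rotation type $\|U\bar x\|=1$, and for the Gaussian type we check below that $\mathbb E\|U\bar x\|^2\le k+1$. We may thus assume that $(a,r)\in\mathcal I$.

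From now on, $v_t$ denotes the $E$-component of the noise in query $t$. The attacker's seed and all noise components in $E^\perp$ belong to the initial $\sigma$-field.

**Gaussian type.** The matrix $G=[\sqrt d\,U,v_1,\dots,v_Q]$ is standard Gaussian, and

$$Ux_t+v_t=G\,(x_t/\sqrt d,\ e_t).$$

The $Q$ vectors $(x_t/\sqrt d,e_t)$, followed by $(\bar x,0)$, are linearly independent. Let $h_1,\dots,h_{Q+1}$ be their Gram–Schmidt vectors, and put $\xi_t=Gh_t$.

In the filtration generated by the $\xi_t$, each $h_t$ is predictable. It is orthogonal to the earlier ones, so $\xi_t$ is standard Gaussian and independent of the past.

Let row $t$ of $A_0$ consist of the first $N$ coordinates of $h_t$. Then $\|A_0\|_{\rm op}\le1$ and

$$\sqrt d\,U\bar x=\Xi A_0\bar x,\qquad\|A_0\bar x\|=1,\qquad\|A_0\|_F^2\le\operatorname{tr}\big[X(X^\top X+dI)^{-1}X^\top\big]+1\le k+1.$$

Orthogonality of martingale increments gives $\mathbb E\|U\bar x\|^2\le\mathbb E\|\Xi A_0\|_F^2/d\le k+1$, as promised. Lemma 4 with $A=\varepsilon A_0$ and $x=(r/R)\bar x$ completes this case.

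**Rotation type.** Put $n=Q+1$ and $\zeta=nR/d=\varepsilon n/\sqrt d$. By (3) and $R\ge1$, we have $n/d\le\zeta\to0$.

*Restriction to $n$ coordinates.* Apply Gram–Schmidt to $x_1,\dots,x_Q,\bar x$, choosing any new orthonormal vector when a dependence occurs. Call the result $q_1,\dots,q_n$.

Given the seed, all the noise and $Uq_1,\dots,Uq_{t-1}$, the vector $q_t$ is determined. The vector $Uq_t$ is then uniform on the unit sphere orthogonal to the earlier images. So $(Uq_t)_{t\le n}$ is a uniform frame, independent of the seed and the noise.

Replacing each $q_t$ by $e_t$ therefore preserves the joint law of the answers, of $X^\top X$, and of the final perturbation. We may assume that all $x_t$ and $\bar x$ lie in $\mathbb R^n\subset\mathbb R^d$, and we regard $X$ as an $n\times Q$ matrix.

*Passage to exact queries.* The vectors $v'_t=U^\top v_t$ are independent standard Gaussians, independent of $U$. Add them to the initial $\sigma$-field. We have

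$$Ux_t+v_t=U(x_t+v'_t).$$

Let $V_1$ consist of the first $n$ rows of $[v'_1,\dots,v'_Q]$, and let $V_2$ consist of the others. Almost surely $V_2$ has full column rank. Hence $x_1+v'_1,\dots,x_Q+v'_Q,\bar x$ are linearly independent.

Let $h_1,\dots,h_n$ be their Gram–Schmidt vectors, and put $\omega_t=Uh_t$. In the filtration generated by the $\omega_t$, each $h_t$ is predictable. Given the past, $\omega_t$ is uniform on the unit sphere orthogonal to $\omega_1,\dots,\omega_{t-1}$.

Let row $t$ of $A_0$ consist of the first $n$ coordinates of $h_t$, and put $c_0=A_0\bar x$. Then

$$\|A_0\|_{\rm op}\le1,\qquad\|c_0\|=1,\qquad U\bar x=\sum_t(c_0)_t\,\omega_t.$$

Let $Y=X+V_1$ and $\psi(s)=s/\sqrt{s^2+d}$. The first $Q$ rows of $A_0$ have total squared norm

$$\operatorname{tr}\big[Y(Y^\top Y+V_2^\top V_2)^{-1}Y^\top\big]\le(1+o_P(1))\sum_i\psi(\sigma_i(Y))^2,$$

because $V_2^\top V_2\succeq(1-o_P(1))\,dI$ by Lemma 2(c). The function $\psi$ is $d^{-1/2}$-Lipschitz, so Lemma 2(d) gives

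$$\Big(\sum_i\psi(\sigma_i(Y))^2\Big)^{1/2}\le\sqrt k+\frac{\|V_1\|_F}{\sqrt d}=\sqrt k+O_P\Big(\frac n{\sqrt d}\Big).$$

The last row of $A_0$ has norm at most 1, and $\varepsilon n/\sqrt d=\zeta\to0$. Consequently

$$\varepsilon^2\|A_0\|_F^2\le b_0+o_P(1).\tag{12}$$

*Passage to Gaussian vectors.* We use the Bartlett decomposition. Let $C$ be an upper triangular $n\times n$ matrix, independent of everything above. Its entries are independent, with $C_{st}\sim\mathcal N(0,1)$ for $s<t$ and $C_{tt}\sim\chi_{d-t+1}$. Reveal column $t$ at time $t$ and set

$$\xi_t=\sum_{s\le t}C_{st}\,\omega_s.$$

Given the past, $\xi_t$ is standard Gaussian.

Write $C=\sqrt d\,(I+W)$. We claim that

$$\|W\|_{\rm op}=O_P(\sqrt{n/d}),\qquad c_0^\top Wc_0=O_P(d^{-1/2}+n/d).\tag{13}$$

The strictly upper part of $C$ has expected norm at most $2\sqrt n$, by Jensen's inequality and Lemma 2(c). On the diagonal,

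$$|C_{tt}-\sqrt d|\le\frac{|C_{tt}^2-(d-t+1)|}{\sqrt d}+\frac n{\sqrt d}.$$

The first term on the right has second moment at most 2, so its maximum over $t$ is $O_P(\sqrt n)$. This proves the first claim.

For the second claim, note that $c_0$ is independent of $C$. The off-diagonal part of $c_0^\top Wc_0$ is centered, with variance at most $1/d$. The diagonal part has expected absolute value at most $\sqrt{2/d}+n/d$. This proves (13).

Put $c=(I+W)^{-1}c_0$, so that $\sqrt d\,U\bar x=\Xi c$. By (13) and the Neumann series,

$$\|c-c_0\|=O_P(\sqrt{n/d}),\qquad\|c\|=1+O_P(d^{-1/2}+n/d).$$

It follows that

$$\Big\|rU\bar x-\frac r{\sqrt d}\,\frac{\Xi c}{\|c\|}\Big\|=r\Big|1-\frac1{\|c\|}\Big|=O_P(\varepsilon+\zeta)=o_P(1).\tag{14}$$

*Absorbing the error.* Fix $\eta>0$ with $(1+\eta)^2b_0<b$, and define

$$A=(1+\eta)\Big[\varepsilon A_0,\ \sqrt{\zeta/n}\,I_n\Big],\qquad x=\frac r{(1+\eta)R\|c\|}\Big(\bar x,\ \varepsilon\sqrt{n/\zeta}\,(c-c_0)\Big).$$

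Then $(\Xi,A)$ is a predictable system, and $Ax=\frac r{\sqrt d}\frac c{\|c\|}$. The remaining hypotheses of Lemma 4 also hold:

- $\|A\|_{\rm op}\le(1+\eta)(\varepsilon+\sqrt\zeta)\to0$.
- $\Pr(\|A\|_F^2\le b)\to1$, by (12).
- $\Pr(\|x\|\le1)\to1$, since the second block of $x$ has norm $O_P(\sqrt\zeta)$.

The function $p$ is bounded and 1-Lipschitz, so (14) and Lemma 4 give

$$p_{\rm adv}=\mathbb E\,p(a+\Xi Ax)+o(1)\le\Lambda(p_0,\sqrt b)+o(1).\qquad\square$$

## C Proof of Section 4.2

**Lemma 5 ([2, 5, 22]).** *Let $\mathsf m$ be the normalized volume of a compact connected manifold with Ricci curvature at least $c>0$. For smooth $f>0$ and probability measures $\pi$,*

$$\operatorname{Ent}_{\mathsf m}(f)\le\frac1{2c}\int\frac{\|\nabla f\|^2}f\,d\mathsf m,\qquad W_2^2(\pi,\mathsf m)\le\frac2c\,\mathrm{KL}(\pi\|\mathsf m).$$

*One may take $c=d-2$ on $S^{d-1}$, and $c=(d-2)/4$ on $SO(d)$ with the Frobenius metric.*

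*Proof of Theorem 2.* We first condition on the attacker's seed.

**Information in one answer.** For an answer $o$, let $q_o(y)=\Pr(\mathcal M(y+v)=o)$. Discard answers with $q_o\equiv0$. The remaining functions are smooth and positive, and

$$\nabla\log q_o(y)=\mathbb E[v\mid\mathcal M(y+v)=o].$$

We claim that

$$\sum_oq_o\|\nabla\log q_o\|^2\le J.\tag{15}$$

For an event $B$ and $h=\mathbb E[v\mid B]$, Jensen's inequality gives $e^{\|h\|^2}\le e^{\|h\|^2/2}/\Pr(B)$. Hence $\|h\|^2\le2\log(1/\Pr(B))$, and the sum in (15) is at most $2\log K$.

For $K=2$, write $q_1=\Phi(s)$. Lemma 1 bounds the sum by $\Phi'(s)^2/[\Phi(s)(1-\Phi(s))]$. Comparing the Gaussian measure of a square with that of its circumscribed disc gives $(2\Phi(s)-1)^2\le1-e^{-s^2}$. The ratio is therefore at most $2/\pi$, which proves (15).

**Information in the transcript.** A transcript $\tau=(o_1,\dots,o_Q)$ has likelihood

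$$L_\tau(U)=\prod_tq_{o_t}(a_t+Ux_t).$$

Identify the tangent space at $U$ with the skew-symmetric matrices. The gradient of the logarithm of the $t$-th factor is the skew part of $h(Ux_t)^\top$, where $h$ is the $E$-component of $\nabla\log q_{o_t}$. Its squared norm is at most $\|h\|^2\|x_t\|^2/2$.

Given $U$, these gradients are martingale differences, since $\sum_o\nabla q_o=0$. By (15),

$$\sum_\tau\frac{\|\nabla L_\tau(U)\|^2}{L_\tau(U)}\le\frac J2\,\mathbb E\Big[\sum_t\|x_t\|^2\,\Big|\,U\Big].$$

Lemma 5 on $SO(d)$ now gives

$$I(U;\tau)=\sum_\tau\operatorname{Ent}(L_\tau)\le\frac J{d-2}\,\mathbb E\sum_t\|x_t\|^2.\tag{16}$$

**The final evaluation.** Given $\tau$, the output $(a,r\bar x)$ is fixed. Let $\pi_\tau$ be the conditional law of $U\bar x$, and let $\mathsf m$ be the uniform law on the sphere. Data processing gives $\mathbb E\,\mathrm{KL}(\pi_\tau\|\mathsf m)\le I(U;\tau)$.

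Compare the laws of $a+r\omega+v$ for $\omega\sim\pi_\tau$ and for $\omega\sim\mathsf m$. Couple the two values of $\omega$ optimally. Chordal distance is at most geodesic distance, so by convexity the relative entropy between these laws is at most

$$\frac{r^2}2W_2^2(\pi_\tau,\mathsf m)\le\frac{R^2}{d-2}\,\mathrm{KL}(\pi_\tau\|\mathsf m).$$

The second law gives $\mathcal B$ probability at most $p_0$.

Apply data processing to the indicator of $\mathcal B$. Then average over $\tau$ and the seed, using (16) and the joint convexity of $\mathrm{kl}$. For some $\bar p\le p_0$, we obtain

$$\mathrm{kl}(p_{\rm adv}\|\bar p)\le\frac{JR^2}{(d-2)^2}\,\mathbb E\sum_t\|x_t\|^2.$$

Since $\bar p\le p_0\le p_{\rm adv}$, we have $\mathrm{kl}(p_{\rm adv}\|p_0)\le\mathrm{kl}(p_{\rm adv}\|\bar p)$. Restoring $\nu$ proves the theorem. $\square$

## D Proof of Section 4.3

*Proof of Theorem 3.* Here $p(y)=\Phi(\langle w,y\rangle-z)$. For $r\le R$ we have $\mathbb E|\langle w,r\omega\rangle|\le\varepsilon$, so $p_0\to\Phi(-z)$. Put $\lambda=\mu^2/(1+\mu^2)$. The hypotheses give $k=Q\lambda\to\infty$.

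The attack queries $\mu u_1,\dots,\mu u_Q$ with independent probes $u_t$. They are standard Gaussian for the Gaussian type, and uniform on the sphere of radius $\sqrt d$ for the rotation type.

Let $s_t=\langle w,u_t\rangle$, and let $o_t$ be the answer, normalized so that $\mathbb Eo_t^2=1$. Both have fourth moment at most 3. Put $c=\mathbb E[o_ts_t]$.

For scores, $c=\sqrt\lambda$. For signs,

$$c=\mathbb E\big[s_t(2\Phi(\mu s_t)-1)\big],$$

which equals $\sqrt{2\lambda/\pi}$ when $s_t$ is Gaussian. The integrand is bounded in absolute value by $\sqrt{2\lambda}\,(1+s_t^2)$. For spherical probes, $s_t$ tends to a standard Gaussian in total variation. Hence $c/\sqrt\lambda\to\sqrt{2/\pi}$ for both types.

Let $g=\sum_to_tu_t$. Since $Qc^2\to\infty$, Chebyshev's inequality gives

$$\langle w,g\rangle=(1+o_P(1))\,Qc,\qquad\sum_to_t^2=(1+o_P(1))\,Q.$$

The Gaussian-type attack outputs the perturbation $Rg/(d\sum_to_t^2)^{1/2}$, whose coefficient vector has norm $R$.

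The rotation-type attack outputs $Rg/\|g\|$. Given all $s_t$ and $o_t$, the components of the $u_t$ orthogonal to $w$ have independent uniform directions and norms at most $\sqrt d$. Their cross terms in $\|g\|^2$ therefore sum to $O_P(Q\sqrt d)$. Moreover $Qc^2/d\to0$, because $R\to\infty$. Thus $\|g\|^2\le(1+o_P(1))\,Qd$.

In both cases, the final perturbation $y$ satisfies

$$\langle w,y\rangle\ge(1-o_P(1))\,\varepsilon c\sqrt Q.$$

The quantity $\varepsilon c\sqrt Q$ tends to $\Delta$ for scores and to $\sqrt{2/\pi}\,\Delta$ for signs. Substituting into $p(y)$ completes the proof. $\square$
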